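# Finite Sample Properties of Prediction Error Identification Without a Stability Margin on the Model Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the excess expected cost of the quadratic prediction error estimate for scalar Box–Jenkins models of order $n$, identified from $N$ open-loop data points with Gaussian noise and zero initial conditions. The bound of Campi and Weyer for this problem diverges when a pole of the system or of a model approaches the unit circle. Here poles may lie on the circle, the deterministic input is arbitrary, and identifiability is not assumed. Fix the order and the confidence. Suppose that the model class is closed under shrinking the zeros of the noise model, and that the poles of the true noise filter are at distance $\kappa$ from the circle. Then the relative excess cost is $O(\sqrt{\log N/(N\kappa)})$ once $N\kappa$ exceeds a power of $\log N$, whether or not the class contains the system. If the class does contain the system, neither condition is needed, and the excess cost is $O((\log N)^{2\lfloor n/2\rfloor+1}/N)$. For $n\ge2$, examples attain the second rate, and also the first when $\kappa\ge N^{-1/2}$.**

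***Index Terms*—Box–Jenkins models, finite sample bounds, marginal stability, prediction error methods, undermodeling.**

## I. Introduction

This note concerns the quality of a linear model obtained by minimizing the sum of squared prediction errors over a finite data record. We ask which pole locations affect that quality, and by how much.

Let $V_N(\theta)$ be the empirical identification cost and $\overline V_N(\theta)$ its expectation, with minimizers $\hat\theta_N$ and $\overline\theta_N$. The loss due to the finite sample is

$$\Delta_N=\overline V_N(\hat\theta_N)-\overline V_N(\overline\theta_N).$$

Campi and Weyer [2, Th. 4.2] bounded $\Delta_N$ without assuming that the model class contains the system. At fixed confidence their bound decays as $N^{-1/2}$. It contains the factor $(1-\eta)^{-4n-1}$, where $n$ is the order and $\eta<1$ bounds all poles and all noise filter zeros of the system and the models. It also depends on bounds for the input and the plant numerators.

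Our main result (Theorem 4.3) removes all of these margins except the distance $\kappa$ between the unit circle and the poles of the true noise filter. That distance enters the leading term as $\kappa^{-1/2}$, whatever the order. The theorem requires a closure property of the model class, which the set of all models admitted in [2] has, and a lower bound on $N\kappa$. A second result (Theorem 4.2) needs no margin and no closure property. When the class contains the system, it gives the rate $1/N$ times an explicit power of $\log N$. Theorem 4.4 gives examples that attain these rates.

Section I-A shows why uniform convergence of $V_N$ to $\overline V_N$ cannot give such results, and Section I-B reviews earlier work. Sections II and III describe the setting and the criterion. The results are stated in Section IV and proved in the appendices.

### A. A Motivating Example

Let $y(t)=e(t)$ be Gaussian white noise of variance 1. Consider the two first order noise models with prediction errors

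$$\epsilon(t,\theta_1)=e(t)+\frac1{\sqrt N}\sum_{s=1}^{t-1}e(s),\qquad \epsilon(t,\theta_2)=e(t)+\tfrac12e(t-1).$$

The first predictor has a pole at 1. As $N\to\infty$, both $V_N(\theta_2)$ and $\overline V_N(\theta_2)$ tend to $5/4$, and $\overline V_N(\theta_1)\to3/2$. By Donsker's theorem, however, $V_N(\theta_1)$ converges in distribution to $1+\int_0^1W^2$, where $W$ is a Brownian motion.

Thus $\sup_\theta|V_N(\theta)-\overline V_N(\theta)|$ does not tend to zero over any class containing $\theta_1$. Moreover, for the class $\{\theta_1,\theta_2\}$, the loss $\Delta_N$ is close to $1/4$ with limiting probability $\Pr(\int_0^1W^2<1/4)>0$. □

The failure disappears if the class also allows the pole of the first predictor to move inward. A small inward move removes the random walk from the residual at almost no cost, so $\theta_1$ is no longer selected. The proof of Theorem 4.3 turns this observation into a bound on the gain of every near-minimizer.

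### B. Relation to the Existing Literature

Early finite sample results used uniform convergence under mixing or uniform stability assumptions [17], [2], [15]. Recent bounds of this type are of order $(\log N)^{3/2}/\sqrt N$ for linear systems with sub-Gaussian noise and quadratic loss [9], and $\log N/\sqrt N$ for nonlinear systems with bounded data [10]. They assume that the predictors are uniformly exponentially stable.

The closest result with a fast rate is due to Stamouli, Ziemann, and Pappas [14], building on [18]. They obtain the rate $1/N$, without logarithms, after a burn-in time. They assume that the class contains the system, together with quadratic identifiability, a positive definite information matrix, weak dependence, and bounded derivatives of the predictor. Theorem 4.2 gives a fast rate under the first of these assumptions alone, and Theorem 4.4 shows that logarithms must then appear.

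Bounds without a stability margin are known for linear regression with an observed state [13] and for prefiltered least squares [12]. Those estimators do not fit predictor poles. Asymptotic anomalies of overfitted ARMA models and of moving average unit roots are studied in [6] and [3]. Poor prediction by ARMA estimates near the boundary is reported experimentally in [5]. We are not aware of an earlier bound on $\Delta_N$ for Box–Jenkins models that is uniform over the model poles.

Several ideas in the proofs are borrowed. One-sided comparison of empirical and expected norms is the small-ball method of [8] and [13]. The exact Fourier relation with a polynomial transient term is from [11]. Recovering a function from a fixed fraction of each frequency interval is modeled on Kovrijkine's proof of the Logvinenko–Sereda theorem [7]. We also use the method of mixtures [4] and Warren's bound on sign patterns [16].

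## II. The Identification Setting

### A. The Data Generation Mechanism

Write $z=q^{-1}$ for the backward shift. For $n\ge1$, let $\mathcal P_n$ be the set of real polynomials $\prod_{i=1}^n(1-p_iz)$ with all $|p_i|\le1$. We call the $p_i$ the *roots*. They may be zero, so lower orders are included. The data satisfy

$$y(t)=G_0u(t)+H_0e(t),\qquad G_0=B_0/A_0,\quad H_0=C_0/D_0. \tag{1}$$

Here $A_0,C_0,D_0\in\mathcal P_n$, and $B_0$ is a real polynomial of degree at most $n$ with $B_0(0)=0$. The variables $e(1),\dots,e(N)$ are independent Gaussian with mean zero and variance $\sigma^2>0$. The input is any deterministic real sequence. All signals vanish for $t\le0$, as in [2]. We put

$$\kappa=1-\max\{|p|:p\text{ is a root of }D_0\}\in[0,1].$$

### B. Model Class

A model $\theta=(A,B,C,D)$ has transfer functions

$$G(\theta)=B/A,\qquad H(\theta)=C/D, \tag{2}$$

where $A,C,D\in\mathcal P_n$, and $B$ is real with $\deg B\le n$ and $B(0)=0$. The model class $\Theta$ is any set of such models. It may depend on $N$.

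We call $\Theta$ *radially closed* if replacing $C(z)$ by $C(\rho z)$, for any $0\le\rho\le1$, maps $\Theta$ into itself. The set of all models that meet the root and coefficient bounds of [2] is radially closed. So are the set of all models (2), the full ARMAX class within (2), and every class with $C=1$, such as an output error class.

## III. The Identification Criterion

We identify a signal with its values at $t=1,\dots,N$, and a causal filter with its $N\times N$ lower triangular Toeplitz matrix. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The vector of prediction errors is

$$\epsilon_\theta=\frac DC\Big(y-\frac BAu\Big)=S_\theta e+v_\theta,\qquad S_\theta=\frac{DC_0}{CD_0},\quad v_\theta=\frac{D(B_0A-BA_0)}{CAA_0}\,u. \tag{3}$$

The two costs are $V_N(\theta)=\|\epsilon_\theta\|^2/N$ and $\overline V_N(\theta)=EV_N(\theta)$. We assume that they attain their minima over $\Theta$.

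Put $g_\theta=\epsilon_\theta-e$. Since $S_\theta(0)=1$, the entry $g_\theta(t)$ depends only on the noise before time $t$. Therefore

$$NV_N(\theta)-\|e\|^2=\|g_\theta\|^2+2\langle e,g_\theta\rangle,\qquad N(\overline V_N(\theta)-\sigma^2)=E\|g_\theta\|^2. \tag{4}$$

The best cost and the undermodeling error are

$$V_*=\overline V_N(\overline\theta_N),\qquad a=V_*-\sigma^2\ge0.$$

If $\Theta$ contains the system, then $a=0$.

## IV. Bounds on the Model Quality

All results refer to the setting of Sections II and III. For $0<\delta<1$, let

$$\lambda=\log(3/\delta),\qquad \ell=\log(3N/\delta).$$

The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences, and $x\lesssim y$ means $x\le cy$.

Although uniform convergence fails, a one-sided comparison of the costs remains true.

**Theorem 4.1:** Let $N\ge c(n+\lambda)$ and

$$K=c^n\big(\ell^{\,2\lfloor n/2\rfloor}+\lambda^{4n}\big). \tag{5}$$

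With probability at least $1-\delta$, every model (2) satisfies

$$\overline V_N(\theta)-\sigma^2\le K\left(V_N(\theta)-\frac{\|e\|^2}N+\frac{cn^2\sigma^2\ell}N\right).$$

*Proof:* See Appendix A. □

**Theorem 4.2:** Let $N\ge c(n+\lambda)$, and let $K$ have the form (5). For any model class $\Theta$, with probability at least $1-\delta$,

$$\Delta_N\le K\left(\lambda a+\frac{\sigma^2\ell}N\right).$$

*Proof:* Let $g=g_{\overline\theta_N}$. This Gaussian vector has $E\|g\|^2=Na$, so $\|g\|^2\lesssim\lambda Na$ with probability at least $1-\delta/4$. Successive conditioning shows that $\exp\{(\langle e,g\rangle-\|g\|^2/2)/\sigma^2\}$ has mean 1. Hence $2\langle e,g\rangle\le\|g\|^2+c\sigma^2\lambda$ with probability at least $1-\delta/4$. By (4),

$$V_N(\hat\theta_N)\le V_N(\overline\theta_N)\le\|e\|^2/N+c\lambda(a+\sigma^2/N).$$

Apply Theorem 4.1 with $\delta/2$, and enlarge the constant in (5). □

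Theorem 4.2 is useful when $a$ is small. The example in Section I-A shows that, for general $a$, some condition is needed to make $\Delta_N$ tend to zero. The following is our main result.

**Theorem 4.3:** Let $\Theta$ be radially closed and $N\kappa\ge c^n\ell$. With probability at least $1-\delta$,

$$\Delta_N\le c^n\sqrt{\frac{aV_*\ell}{N\kappa}}+(c\ell)^{2n+2}\,\frac{V_*}{N\kappa}. \tag{6}$$

*Proof:* See Appendix A. □

**Theorem 4.4:** Below, $c_n$ depends only on $n$.

(a) Let $N\kappa\to\infty$, with $0<\kappa\le1$. There are systems with this value of $\kappa$ and radially closed classes, with $n=2$ and $u\equiv1$, such that with probability tending to 1,

$$\Delta_N\ge\frac{V_*}5\sqrt{\frac{\log(N\kappa)}{N\kappa}}.$$

(b) Let $n\ge2$, $y=e$, and $u\equiv1$. There are classes containing the system such that, with probability tending to 1 as $N\to\infty$,

$$\Delta_N\ge\frac{\sigma^2(\log N)^{2\lfloor n/2\rfloor+1}}{c_nN}.$$

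(c) Let $n\ge1$ and $c_n\le\log(1/\delta)\le N$. There are a system, an input, and a class containing the system such that, with probability greater than $\delta$,

$$\Delta_N\ge\frac{\sigma^2\lambda^{4n+1}}{c_nN}.$$

*Proof:* See Appendix D. □

If also $N\kappa\ge\ell^{4n+3}$, then (6) gives $\Delta_N/V_*\le c^n\sqrt{\ell/(N\kappa)}$. This relative accuracy does not depend on the input, the plant, the zeros of the true noise filter, or any pole or zero of the models. For fixed $n\ge2$ and $\delta$, part (a) shows that its dependence on $N$ and $\kappa$ is exact when $\kappa\ge N^{-1/2}$. In particular, the margin $\kappa$ cannot be dispensed with under undermodeling. It is also the margin that vanishes in the first example of [2].

If the class contains the system, no margin is needed. Consider the worst case of the $(1-\delta)$-quantile of $\Delta_N$ over systems, inputs, and classes containing the system. Theorems 4.2 and 4.4 determine its order in two regimes:

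- For fixed $n\ge2$ and fixed $\delta$, it is $\sigma^2(\log N)^{2\lfloor n/2\rfloor+1}/N$.
- For fixed $n\ge1$, large $N$, and $\log N\le\log(1/\delta)\le N/c$, it is $\sigma^2\lambda^{4n+1}/N$.

The exponents have a simple origin. Among all frequency bands of width about $\log N/N$, some band carries atypical noise. A real predictor can place $\lfloor n/2\rfloor$ poles in that band. An event of probability $\delta$ can instead occur at frequency zero, where all $2n$ poles of $S_\theta$ can meet.

## V. Conclusion and Discussion

We have bounded the loss of the prediction error estimate without a stability margin on the models. Under undermodeling, and for radially closed classes, only the poles of the true noise filter enter the relative accuracy. When the class contains the system, the rate is $1/N$ up to a power of $\log N$, uniformly over all stable and marginally stable systems.

Some limitations remain. The constants are exponential in the order, as in [2], and we have not optimized them. The proofs use Gaussian noise and open-loop operation. The lower bounds concern the prediction error estimate on worst-case classes, not all estimators. Finally, for a fixed class with a fixed margin, the $N^{-1/2}$ bound of [2] has no logarithm, and neither has the $1/N$ bound of [14] under its assumptions. By Theorem 4.4, the logarithms are the price of uniformity.

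## Appendix A
## Proofs of the Upper Bounds

We use the exponential inequalities of Appendix B and the transfer function bound of Appendix C. By rescaling the signals, we take $\sigma=1$ in all appendices.

For $A,C\in\mathcal P_n$, let $\mathcal L(A,C)$ be the linear space of random vectors

$$g=Fe+v,\qquad F=\frac X{CD_0},\quad v=\frac Y{CAA_0}\,u, \tag{7}$$

where $X,Y$ are real polynomials with $\deg X\le2n$ and $\deg Y\le3n$. Let $\mathcal L$ be the union of these spaces, and $\mathcal L_0$ the subset with $X(0)=0$. By (3), $\epsilon_\theta\in\mathcal L$ and $g_\theta\in\mathcal L_0$. Write $\mathcal E(g)=E\|g\|^2=\|F\|_F^2+\|v\|^2$.

For a signal $x$, put

$$x[\zeta]=\sum_{t=1}^Nx(t)\zeta^t,\qquad \omega_j=2\pi j/N,\qquad \zeta_j=\mathrm e^{i\omega_j},\qquad \tilde x_j=N^{-1/2}x[\zeta_j].$$

A *window* $\mathcal I$ of length $J$ is a set of $J$ consecutive integers in $[0,N/2]$. Its arc is $\Omega_{\mathcal I}=[0,\pi]\cap\bigcup_{j\in\mathcal I}[\omega_j,\omega_{j+1}]$. We fix a large absolute constant $c_1$ for which Lemma C.1 holds.

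Let $\varrho=1-n/N$, so that $\varrho^{-N}\le\mathrm e^{2n}$. Weighting time $t$ by $\varrho^t$ and using Parseval's identity gives

$$\|F\|\le c^n\max_{0\le\omega\le\pi}|F(\varrho\mathrm e^{i\omega})|,\qquad \|F\|_F^2+\|Fe\|^2\le c^n\int_0^\pi|F(\varrho\mathrm e^{i\omega})|^2\big(N+|e[\varrho\mathrm e^{i\omega}]|^2\big)d\omega. \tag{8}$$

For $|\xi|\le1$, $0<x\le1$, and $\rho=1-x$, we have

$$\left|\frac{1-\xi}{1-\rho\xi}\right|\le\min\left\{2,\ \mathrm e^x,\ \frac{|1-\xi|}x\right\}. \tag{9}$$

The first two bounds hold because the ratio equals $\frac1{1+\rho}\big(1+\frac{\rho-\xi}{1-\rho\xi}\big)$, which has modulus at most $2/(2-x)$. The third holds because $|1-\rho\xi|\ge x$. In particular, $|1-\rho\mathrm e^{i\phi}|\ge|\phi|/\pi$ for $|\phi|\le\pi$.

**Lemma A.1:** Let $N\ge c(n+\lambda)$. With probability at least $1-\delta/4$, we have $\mathcal E(g)\le K\|g\|^2$ for all $g\in\mathcal L$, with $K$ of the form (5).

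*Proof:* Let $\mathcal S\subset[0,\pi]$ consist of $0$, $\pi$, and $|\arg p|$ for the nonzero roots $p$ of $D_0$. For $0\le j\le N/2$, put $d_j=\frac N{2\pi}\operatorname{dist}(\omega_j,\mathcal S)$. Choose a window $\mathcal I_j\ni j$ of length

$$J_j=\lceil c_1(n+\lambda+\log(1+d_j))\rceil.$$

The assumption on $N$ makes this possible. Each interval $[i,i+1)$ contains $d_j$ for at most $2(n+2)$ indices $j$. Thus $\sum_j2\mathrm e^{-J_j/32}\le\delta/4$, and we may assume that Lemma C.1 holds for all these windows.

We bound the factors of the product in (15) for $\omega\in\Omega_{\mathcal I_j}$. Since $|1-p\zeta|\ge n/N$, each factor is at most $1+8J_j/n\lesssim\ell$.

If $d_j\le2J_j$, the definition of $J_j$ implies $J_j\lesssim n+\lambda$. All $2n$ factors are then at most $c\lambda$.

If $d_j>2J_j$, then $\operatorname{dist}(\omega,\mathcal S)\ge2\pi J_j/N$. Let $p$ be a nonzero root of $D_0$, or a nonzero root of $C$ with $\operatorname{Im}p\ge0$. Then $\omega+\arg p$ is at distance at least $2\pi J_j/N$ from $2\pi\mathbb Z$. So $|1-p\zeta|\ge2J_j/N$, which also holds for $p=0$, and the factor is at most 5. Since $C$ is real, at most $\lfloor n/2\rfloor$ factors remain.

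In both cases the squared product is at most $c^n(\ell^{2\lfloor n/2\rfloor}+\lambda^{4n})$. Take a minimal subfamily of the windows that covers all indices. Each index lies in at most two of them, and their arcs cover $[0,\pi]$. Summing (15) and (16) over this subfamily in (8) yields

$$\|F\|_F^2+\|Fe\|^2\le c^n\big(\ell^{2\lfloor n/2\rfloor}+\lambda^{4n}\big)\|g\|^2.$$

Finally, $\|v\|^2\le2\|g\|^2+2\|Fe\|^2$. ∎

*Proof of Theorem 4.1:* Use Lemma A.1, and Lemma B.2 with $M=K$. Since $n\log(NK)+\lambda\lesssim n^2\ell$, they give $\langle e,g_\theta\rangle^2\lesssim n^2\ell\|g_\theta\|^2$ for all $\theta$. Hence

$$\|g_\theta\|^2+2\langle e,g_\theta\rangle\ge\tfrac12\|g_\theta\|^2-cn^2\ell\ge\frac{\mathcal E(g_\theta)}{2K}-cn^2\ell.$$

The theorem follows from (4). ∎

For the rest of this appendix, assume the hypotheses of Theorem 4.3. Put

$$J_*=\lceil c_1(n+\ell)\rceil,\qquad h=J_*/N,\qquad r=n\ell.$$

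Then $h\le\kappa/4$, $nh\le1$, and $r\le N$. Let $\mathcal A$ be the event that Lemma C.1 holds for every window of length at least $J_*$. A union bound gives $\Pr(\mathcal A)\ge1-\delta/4$.

For $0<x\le1$, let $\theta^x\in\Theta$ be the model $\theta$ with $C(z)$ replaced by $C((1-x)z)$. By (3) and (9),

$$\epsilon_{\theta^x}=W_x\epsilon_\theta,\qquad W_x=\frac{C(z)}{C((1-x)z)},\qquad \|W_x\|\le\max_{|z|=1}|W_x(z)|\le\mathrm e^{nx}.$$

**Lemma A.2:** There is an absolute constant $c_2\ge2$ with the following property. On $\mathcal A$, every $\theta\in\Theta$ with $V_N(\theta)\le\mathrm e^{2nh}\min_\Theta V_N$ satisfies

$$\|S_\theta\|^2\le c_2^n\,\ell^{2n}\,V_N(\theta)/\kappa.$$

If the roots of $C$ have modulus at most $1-h$, the factor $\ell^{2n}$ can be omitted. Both statements also hold with $\overline V_N$ in place of $V_N$.

*Proof:* Let $\nu(d\phi)=|\epsilon_\theta[\mathrm e^{i\phi}]|^2d\phi/2\pi$. This measure on the circle has total mass $|\nu|=NV_N(\theta)$. Angular distances below are taken modulo $2\pi$.

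*Step 1: The residual has little energy near the roots of $C$.* For $h\le x\le1$, let $U_x$ be the set of $\phi$ such that $|1-p\mathrm e^{i\phi}|\le x/2$ for some root $p$ of $C$. By (9), $|W_x|^2\le\mathrm e^{2nx}/4$ on $U_x$. Since $\theta$ is a near-minimizer and $\theta^x\in\Theta$,

$$\mathrm e^{-2nx}|\nu|\le\|W_x\epsilon_\theta\|^2\le\int|W_x|^2d\nu\le\mathrm e^{2nx}\big(|\nu|-\tfrac34\nu(U_x)\big).$$

Thus $\nu(U_x)\le6nx|\nu|$. Now fix $\omega\in[0,\pi]$ and let

$$d=\max\Big\{h,\ \min_{p\text{ root of }C}|1-p\mathrm e^{i\omega}|\Big\}\le2.$$

If $d\le x\le1/4$, the arc $|\phi-\omega|\le x$ lies in $U_{4x}$. Therefore

$$\nu\{|\phi-\omega|\le x\}\le24nx|\nu|\qquad\text{for all }x\ge d, \tag{10}$$

the case $x>1/4$ being trivial.

*Step 2: Passage to Fourier coefficients.* Choose a window $\mathcal I$ of length $J=\lceil N\min(d,\kappa/4)\rceil\ge J_*$ with $\omega\in\Omega_{\mathcal I}$. Let $\Phi_m(\phi)=\sum_{|k|<m}(1-|k|/m)\mathrm e^{ik\phi}\ge0$ be the Fejér kernel. The density of $\nu$ is a nonnegative trigonometric polynomial of degree less than $N$. It is therefore reproduced by the kernel $2\Phi_{2N}-\Phi_N\le2\Phi_{2N}$, which gives

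$$|(\tilde\epsilon_\theta)_j|^2\lesssim\int(1+N|\phi-\omega_j|)^{-2}\,\nu(d\phi).$$

We have $J\le2Nd$, and $|\omega_j-\omega|\le4\pi d$ for $j\in\mathcal I$. So the sum of these weights over $\mathcal I$ is at most $c\min\{1,d^2/|\phi-\omega|^2\}$. Applying (10) with $x=d,2d,4d,\dots$ gives

$$\frac1J\sum_{j\in\mathcal I}|(\tilde\epsilon_\theta)_j|^2\lesssim\frac{nd|\nu|}J\le\frac{8nV_N(\theta)}\kappa.$$

*Step 3: The gain.* Apply (15) to $g=\epsilon_\theta$ at $\zeta=\varrho\mathrm e^{i\omega}$. The factors belonging to $D_0$ are at most 5, because $|1-p\zeta|\ge\kappa$ and $J\le N\kappa/2$.

If $d>h$, then (9) gives $|1-p\zeta|\ge d/2$ for the roots of $C$, and their factors are at most 33. If $d=h$, then $J=J_*$, and these $n$ factors are at most $1+8J_*/n\lesssim\ell$. They are at most 9 if, in addition, $|p|\le1-h$. The first inequality in (8) now proves the assertions for $V_N$.

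For $\overline V_N$, the model $\theta$ is deterministic, and Steps 1 and 2 apply to the measure $E\nu$. Multiply (15) by the indicator of $\mathcal A$, take expectations, and use $\Pr(\mathcal A)\ge3/4$. ∎

*Proof of Theorem 4.3:* We work on the intersection of $\mathcal A$ with the events of Lemma B.2 (for $M=1$) and Lemma B.3. Note that $\|S_\theta\|\ge1$ and $\|S_\theta-I\|\le2\|S_\theta\|$. The two lemmas and (4) give, for all $\theta$,

$$\big|NV_N(\theta)-\|e\|^2-\mathcal E(g_\theta)\big|\lesssim\|S_\theta\|\sqrt{r\mathcal E(g_\theta)}+r\|S_\theta\|^2+\mathcal E(g_\theta)/N. \tag{11}$$

We first bound the cost of the shrunken estimate. The models $\overline\theta'=(\overline\theta_N)^h$ and $\hat\theta'=(\hat\theta_N)^h$ are near-minimizers, in the sense of Lemma A.2, of $\overline V_N$ and $V_N$ respectively. Their $C$ polynomials have roots of modulus at most $1-h$. Put

$$\Lambda=c_2^nV_*/\kappa,\qquad b=\sqrt{Na\,r\Lambda}+r\Lambda.$$

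The assumption on $N\kappa$ gives $r\Lambda\le NV_*$. Also $a\le\Lambda$, and $NV_*(\mathrm e^{2nh}-1)\lesssim nJ_*V_*\lesssim r\Lambda$.

It follows that $\|S_{\overline\theta'}\|^2\lesssim\Lambda$ and $\mathcal E(g_{\overline\theta'})\le Na+cr\Lambda$. By (11) and $\|e\|^2\le4N$,

$$NV_N(\hat\theta_N)\le NV_N(\overline\theta')\le\|e\|^2+Na+cb\lesssim NV_*.$$

Consequently $NV_N(\hat\theta')\le\|e\|^2+Na+cb$, and Lemma A.2 gives $\|S_{\hat\theta'}\|^2\lesssim\Lambda$. For $\mathcal E'=\mathcal E(g_{\hat\theta'})$, inequality (11) yields

$$\mathcal E'\le Na+c\big(b+\sqrt{r\Lambda\mathcal E'}+\mathcal E'/N\big).$$

Since $N$ exceeds a large constant, this implies $\mathcal E'\lesssim Na+r\Lambda$. Substituting that bound on the right gives

$$\overline V_N(\hat\theta')\le V_*+cb/N. \tag{12}$$

It remains to undo the shrinking. Let $S,v,\epsilon,W_h$ belong to $\hat\theta_N$, and put $Q=I-\mathrm e^{-2nh}W_h^\top W_h$. Then $0\preceq Q\preceq I$, and

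$$N\overline V_N(\hat\theta_N)=\mathrm e^{-2nh}N\overline V_N(\hat\theta')+\operatorname{tr}(S^\top QS)+v^\top Qv. \tag{13}$$

Since $W_h$ has unit diagonal, $\operatorname{tr}Q\le N(1-\mathrm e^{-2nh})\le2nJ_*$. Since $\hat\theta_N$ is a minimizer, $\|W_h\epsilon\|\ge\|\epsilon\|$. Hence $\epsilon^\top Q\epsilon\le2nh\|\epsilon\|^2\lesssim nJ_*V_*$. Moreover,

$$v^\top Qv\le2\epsilon^\top Q\epsilon+2e^\top S^\top QSe.$$

By Lemmas B.3(ii) and A.2, the last two terms of (13) sum to at most

$$c\,rnJ_*(\|S\|^2+V_*)\le(c\ell)^{2n+2}V_*/\kappa.$$

Together with (12), this proves (6). ∎

## Appendix B
## Exponential Inequalities

We use two standard facts [1]. An $L$-Lipschitz function of $e$ exceeds its mean by $L\sqrt{2x}$ with probability at most $\mathrm e^{-x}$. Also, $\operatorname{Var}f(e)\le E\|\nabla f(e)\|^2$ (the Gaussian Poincaré inequality).

In this appendix $N\ge c(n+\lambda)$, so $\|e\|^2\le4N$ with probability at least $1-\delta/8$. We include this inequality in the events of Lemmas B.2 and B.3. It implies $\|g-g'\|^2\le5N\mathcal E(g-g')$ for all $g,g'\in\mathcal L$.

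**Lemma B.1:** For $0<\gamma\le1$, every subset of $\{g\in\mathcal L:\mathcal E(g)=1\}$ contains a $\gamma$-net, in the norm $\mathcal E^{1/2}$, with at most $(N/\gamma)^{cn}$ elements.

*Proof:* Put $\alpha=\gamma/(16nN)$. Partition the unit disk into at most $c/\alpha^2$ cells of diameter at most $\alpha$. For each $n$-tuple of cells that contains the roots of a member of $\mathcal P_n$, choose one such member. Let $A',C'$ be the representatives of $A,C$. For matched roots $p,p'$, the matrix of

$$\frac{1-pz}{1-p'z}-1=\frac{(p'-p)z}{1-p'z}$$

has norm at most $N\alpha$. So any product $R$ of at most $2n$ such ratios satisfies

$$\|R-I\|\le(1+N\alpha)^{2n}-1\le\gamma/4. \tag{14}$$

A unit vector $Fe+v\in\mathcal L(A,C)$ is therefore within $\gamma/4$ of $\frac C{C'}Fe+\frac{AC}{A'C'}v\in\mathcal L(A',C')$. The latter space has dimension at most $5n+2$, so $(17/\gamma)^{5n+2}$ balls of radius $\gamma/4$ cover its ball of radius 2. All unit vectors of $\mathcal L$ are thus covered by $(N/\gamma)^{cn}$ balls of radius $\gamma/2$. Choose a point of the subset in each ball that meets it. ∎

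**Lemma B.2:** Let $M\ge1$. With probability at least $1-\delta/4$, all $g\in\mathcal L_0$ satisfy

$$\langle e,g\rangle^2\lesssim\big(n\log(NM)+\lambda\big)\big(\|g\|^2+\mathcal E(g)/M\big).$$

*Proof:* By homogeneity we may take $\mathcal E(g)=1$. For fixed $g\in\mathcal L_0$ and real $\tau$, the variable $\exp(\tau\langle e,g\rangle-\tau^2\|g\|^2/2)$ has mean 1. Integrate $\tau$ against the $N(0,M)$ density, as in [4], and use Markov's inequality. With probability at least $1-\mathrm e^{-x}$,

$$\langle e,g\rangle^2\le\big(\|g\|^2+1/M\big)\big(\log(1+M\|g\|^2)+2x\big).$$

Apply this on a net with $\gamma=1/(5NM)$, taking $x=c(n\log(NM)+\lambda)$, and recall that $\|g\|^2\le5N$. Passing to a nearest net point changes each of $\|g\|$ and $\langle e,g\rangle$ by at most $M^{-1/2}$. ∎

**Lemma B.3:** Let $r=n\ell\le N$ and fix $0<h\le1$. Let $\mathcal Q$ be the set of matrices $I-\mathrm e^{-2nh}W_h^\top W_h$, as $C$ ranges over $\mathcal P_n$. With probability at least $1-\delta/4$, all $g=Fe+v\in\mathcal L$ and $Q\in\mathcal Q$ satisfy:

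(i) $\big|\|g\|^2-\mathcal E(g)\big|\lesssim\|F\|\sqrt{r\mathcal E(g)}+r\|F\|^2+\mathcal E(g)/N$;

(ii) $e^\top F^\top QFe\lesssim r\|F\|^2(1+\operatorname{tr}Q)$.

*Proof:* We use nets with $\gamma=N^{-2}$.

For (i), take $\mathcal E(g)=1$. The function $\|g\|$ is $\|F\|$-Lipschitz in $e$. By the Poincaré inequality, its mean is within $\|F\|$ of 1. A union bound gives $|\|g\|-1|\lesssim\sqrt r\|F\|$ on the net. Hence $|\|g\|-1|\lesssim\sqrt r\|F\|+1/N$ for all unit $g$. This implies (i) for unit $g$, and the general case follows by scaling.

For (ii), take $\|F\|_F=1$ and use Lemma B.1 with $v=0$. If $C'$ is the representative of $C$, then $W_h/W_h'$ is a product of the kind in (14). Since $\|\mathrm e^{-nh}W_h\|\le1$, the set $\mathcal Q$ also has a $\gamma$-net, in operator norm, of size $N^{cn}$.

Gaussian concentration gives $\|Q^{1/2}Fe\|^2\lesssim r\|Q^{1/2}F\|_F^2$ on the product of the two nets. Passing to nearest net points changes both sides by at most $c/N$. Finally, $1/N\le\|F\|^2$ and $\|Q^{1/2}F\|_F^2\le\|F\|^2\operatorname{tr}Q$. ∎

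## Appendix C
## A Bound on Transfer Functions

**Lemma C.1:** Let $N\ge2n$, and let $\mathcal I$ be a window of length $J\ge c_1n$, where $c_1$ is a large absolute constant. With probability at least $1-2\mathrm e^{-J/32}$, the following hold. For all $g=Fe+v\in\mathcal L$ and all $\zeta=\varrho\mathrm e^{i\omega}$ with $\omega\in\Omega_{\mathcal I}$,

$$|F(\zeta)|^2\le c^n\prod_p\left(1+\frac{8J}{N|1-p\zeta|}\right)^2\cdot\frac1J\sum_{j\in\mathcal I}|\tilde g_j|^2, \tag{15}$$

where $p$ runs over the $2n$ roots of $CD_0$. Moreover,

$$\int_{\Omega_{\mathcal I}}\big(N+|e[\varrho\mathrm e^{i\omega}]|^2\big)d\omega\lesssim J. \tag{16}$$

*Proof:* The quantity $(\int_{\Omega_{\mathcal I}}|e[\varrho\mathrm e^{i\omega}]|^2d\omega)^{1/2}$ is $\sqrt{2\pi}$-Lipschitz in $e$ and has mean square at most $2\pi J$. So (16) holds with probability at least $1-\mathrm e^{-J}$. We prove (15) in three steps.

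*Step 1: An exact Fourier relation.* Put $P=CD_0AA_0$, $X_1=XAA_0$, and $Y_1=YD_0$. These have degree at most $4n$. By (7), the coefficients of $P(z)g[z]-X_1(z)e[z]-Y_1(z)u[z]$ vanish through degree $N$. Since $\zeta_j^N=1$, there is a real polynomial $T$ of degree at most $4n$ such that

$$P(\zeta_j)\tilde g_j=X_1(\zeta_j)\tilde e_j+Y_1(\zeta_j)\tilde u_j+T(\zeta_j). \tag{17}$$

*Step 2: Few frequencies can be canceled.* Regard the $m=12n+3$ coefficients of $(X_1,Y_1,T)$ as a free parameter $\beta$. Call $j\in\mathcal I$ *bad for* $\beta$ if the right side of (17) has modulus less than $|X_1(\zeta_j)|/20$.

The variables $\tilde e_j$, $j\in\mathcal I$, are independent. Their real parts are Gaussian with variance at least $1/2$. For fixed $\beta$, each index is therefore bad with probability at most $1/(10\sqrt\pi)<1/16$.

For fixed $e$, badness is a strict quadratic inequality in $\beta$. Warren's theorem [16] states that $J\ge m$ polynomials of degree at most 2 on $\mathbb R^m$ have at most $(8\mathrm eJ/m)^m$ sign patterns without zeros. The same number bounds the possible sets of bad indices. To see this, choose one $\beta$ for each such set and add a small positive constant to all the polynomials.

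Let $Z$ be the largest number of bad indices over all $\beta$. Symmetrization and the maximal inequality for finitely many Rademacher sums [1] give

$$EZ\le J/16+2\sqrt{2Jm\log(8\mathrm eJ/m)}\le J/8$$

when $c_1$ is large. Changing one $\tilde e_j$ changes $Z$ by at most 1. By the bounded differences inequality, $Z\le J/4$ with probability at least $1-\mathrm e^{-J/32}$.

On this event, take any $g\in\mathcal L$. Discard its bad indices and the at most $4n$ indices with $P(\zeta_j)=0$. At least $J/2$ *good* indices remain. At each of them, (17) gives $|F(\zeta_j)|\le20|\tilde g_j|$.

*Step 3: Interpolation.* Let $s=\lfloor J/(4n+2)\rfloor\ge J/(8n+4)$. List the first $s(2n+1)$ good indices in increasing order, and deal them cyclically into $s$ groups. Within a group, the $k$th and $k'$th points $\zeta_j$ are at least $4s|k-k'|/N$ apart. Also $|\zeta-\zeta_j|\le8J/N$ for all $j\in\mathcal I$. The moduli of the Lagrange basis polynomials of a group, evaluated at $\zeta$, thus sum to at most

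$$\sum_{k=0}^{2n}\frac{(2J/s)^{2n}}{k!\,(2n-k)!}=\frac{(4J/s)^{2n}}{(2n)!}\le c^n.$$

Interpolate $X$ on each group and average over the groups. This gives

$$|X(\zeta)|^2\le\frac{c^n}J\sum_{j\text{ good}}|X(\zeta_j)|^2.$$

Substitute $X=FCD_0$ and use $|1-p\zeta_j|\le|1-p\zeta|+8J/N$ to obtain (15). ∎

## Appendix D
## Proofs of the Lower Bounds

The classes below are finite, and the events used are defined by strict inequalities. By continuity, for each $N$ all roots on the unit circle can be moved slightly inward without affecting the conclusions. The lower bounds therefore also hold for strictly stable systems and models.

When $u\equiv1$ and $0<\omega<\pi$, every multiple of $\sin(\omega(t-1))$ equals $Gu$ for a second order plant, namely a multiple of $z(1-z)/(1-2z\cos\omega+z^2)$.

*Proof of Theorem 4.4(a):* Take $G_0=0$ and $H_0=1/(1-(1-\kappa)z)$. Let $m=\lfloor N\kappa/7\rfloor$. The vectors $w_j(t)=\sqrt{2/N}\sin(\omega_j(t-1))$, $1\le j\le m$, are orthonormal. Model $\theta_j$ has $C=D=1$ and $Gu=s_jw_j$, where

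$$s_1=\sqrt{N/\kappa},\qquad s_j=\sqrt{s_1^2+s_1\tau}\ \ (j\ge2),\qquad \tau=\frac{\sqrt{\log m}}{2\kappa}.$$

This class is radially closed. Its best model is $\theta_1$, with $V_*\le2/\kappa$. Every other model has excess cost

$$\frac{s_1\tau}N\ge\frac{V_*}4\sqrt{\frac{\log m}{N\kappa}}.$$

It remains to show that $\theta_1$ is selected with probability tending to zero.

For $w$ in the span of the $w_j$ we have $w(1)=0$. Comparison with circular differences then gives $\|(1-z)w\|\le(2\pi m/N)\|w\|\le\kappa\|w\|$. Thus $\|H_0^{-1}w\|\le2\kappa\|w\|$, and

$$\|H_0^\top w\|\ge\|w\|^2/\|H_0^{-1}w\|\ge\|w\|/(2\kappa).$$

Also $\|H_0\|\le1/\kappa$. The covariance matrix of $\xi_j=\langle y,w_j\rangle$ therefore lies between $I/(4\kappa^2)$ and $I/\kappa^2$.

Write $\xi=\xi'/(2\kappa)+\xi''$ in distribution, with $\xi'$ standard Gaussian and $\xi''$ an independent centered Gaussian vector. At the index $j\ge2$ maximizing $\xi'_j$, we have $\xi'_j/\sqrt{2\log m}\to1$ in probability, while $\kappa\xi''_j$ is bounded in probability. So $\xi_j>\tau$ and $\xi_1<\tau/2$ with probability tending to 1. In that case

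$$N(V_N(\theta_j)-V_N(\theta_1))=s_1\tau-2s_j\xi_j+2s_1\xi_1<0.\qquad\blacksquare$$

From now on, constants in $O(\cdot)$ may depend on $n$.

**Lemma D.1:** There is a constant $b_n\ge1$ with the following property. Let $b_n\le J\le N$ and $\rho=1-J/N$. Let $S$ be a real filter that is a product of at most $2n$ factors $(1-\rho pz)/(1-pz)$ with $|p|=1$. Let $w\in\mathbb R^N$ satisfy $J/4\le\|w\|^2\le J$, and put

$$\Gamma=\|e\|^2-\|S(e-w)\|^2.$$

Then $\Pr(\Gamma>2)>\mathrm e^{-b_nJ}$.

*Proof:* Let $\mathbb P$ be the law of $e$ and $\mathbb P'$ the law of $w+S^{-1}e$. Since $\det S=1$, we have $d\mathbb P'/d\mathbb P=\mathrm e^{\Gamma/2}$. By (9), $\|S^{-1}\|\le\mathrm e^{2nJ/N}$. The Kullback–Leibler divergence is therefore

$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\tfrac12\big(\|S^{-1}\|_F^2-N+\|w\|^2\big)=O(J).$$

Let $\mathcal T=\{x:\langle x,w\rangle>\|w\|^2/2\}$. By Chebyshev's inequality, $\mathbb P(\mathcal T)$ and $\mathbb P'(\mathcal T^c)$ are $O(1/J)$. Hence, for large $J$,

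$$\mathbb P'(\Gamma\le2)\le\mathbb P'(\mathcal T^c)+3\,\mathbb P(\mathcal T)\le1/2.$$

The data processing inequality now gives $\frac12\log(1/\mathbb P(\Gamma>2))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2=O(J)$. ∎

*Proof of Theorem 4.4(b):* Put $k=\lfloor n/2\rfloor$, $J=\log N/(8b_n)$, and $\rho=1-J/N$. Choose $m=\lfloor N^{1/4}\rfloor$ equally spaced frequencies $\omega$ from $\pi/4$ to $3\pi/4$. For each of them, let

$$S=\left(\frac{(1-\rho\mathrm e^{i\omega}z)(1-\rho\mathrm e^{-i\omega}z)}{(1-\mathrm e^{i\omega}z)(1-\mathrm e^{-i\omega}z)}\right)^k,\qquad w(t)=\sqrt{J/N}\,\sin(\omega(t-1)).$$

The model $\theta_\omega$ has $H=1/S$ and $Gu=w$, so its prediction error is $S(e-w)$. The class consists of these models and the system. Lemma D.1 gives $\Pr(\Gamma_\omega>2)>N^{-1/8}$ for large $N$.

*Step 1: Each $\theta_\omega$ has a large excess cost.* With $x=\mathrm e^{i\omega}z$, the filter $S$ and the generating function of the sequence $w$ are

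$$\Big(\rho+\frac{J/N}{1-x}\Big)^k\psi_1(x)\qquad\text{and}\qquad\sqrt{J/N}\,\frac{\psi_2(x)}{1-x}.$$

The functions $\psi_1,\psi_2$ are analytic on $|x-1|\le1/2$. Their moduli there are bounded above and away from zero, uniformly in $\omega$ and large $N$. Partial fractions at the two conjugate poles give, for $1\le t\le N$,

$$(Sw)(t)=\sqrt{J/N}\,\Big(\operatorname{Re}(\beta\mathrm e^{i\omega t})(Jt/N)^k+O(J^{k-1})\Big),$$

with $|\beta|$ bounded away from zero. Of any two consecutive times, one has $|\operatorname{Re}(\beta\mathrm e^{i\omega t})|\ge|\beta|\sin(\pi/8)$. So the excess cost of $\theta_\omega$ is at least $\|Sw\|^2/N\ge J^{2k+1}/(c_nN)$.

*Step 2: The variables $\Gamma_\omega$ are nearly independent.* Partial fractions also show that the impulse response of $F=S-1$, at lag $t\ge1$, is

$$\operatorname{Re}\Big(\mathrm e^{i\omega t}\sum_{l=1}^k\beta_l\binom{t+l-1}{l-1}\Big),\qquad \beta_l=O((J/N)^l).$$

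Thus $\|S\|=O(J^k)$. Each row and column of $F$ has the form $\operatorname{Re}(\mathrm e^{i\omega t}f(t))$, where the maximum modulus and total variation of $f$ are at most $L=O(J^k/N)$. The vector $w$ has this form with $L=\sqrt{J/N}$.

Let $\Pi$ be the orthogonal projection onto the Fourier frequencies at distance more than $1/(2m)$ from $\pm\omega$. By summation by parts, a vector of the above form has Fourier coefficient $O(L/(\sqrt N\phi))$ at distance $\phi$ from $\pm\omega$. Its image under $\Pi$ thus has squared norm $O(L^2m)$. Hence

$$\|\Pi F\|_F^2+\|\Pi F^\top\|_F^2+\|\Pi w\|^2=O(J^{2k}m/N).$$

Put $\Gamma'_\omega=E[\Gamma_\omega\mid(I-\Pi)e]$. These variables are independent for different $\omega$, because the frequency bands are disjoint. We have $\nabla\Gamma_\omega=2w-2(F+F^\top S)(e-w)$. The Poincaré inequality, applied conditionally, gives

$$E(\Gamma_\omega-\Gamma'_\omega)^2\le E\|\Pi\nabla\Gamma_\omega\|^2=O(J^{4k+1}N^{-3/4}).$$

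*Step 3: The system is not selected.* By Markov's inequality and a union bound, $|\Gamma_\omega-\Gamma'_\omega|\le1$ for all $m$ frequencies, with probability tending to 1. Also, $\Pr(\Gamma'_\omega>1)\ge N^{-1/8}/2$ for large $N$. Since $mN^{-1/8}\to\infty$, independence shows that some $\Gamma'_\omega$ exceeds 1 with probability tending to 1. Then $\Gamma_\omega>0$, so $\theta_\omega$ has a smaller empirical cost than the system. Step 1 completes the proof. ∎

*Proof of Theorem 4.4(c):* Put $J=\log(1/\delta)/b_n$ and $\rho=1-J/N$, and let $\mathbf 1$ be the unit step. Take

$$G_0=0,\qquad H_0=\Big(\frac{1-\rho z}{1-z}\Big)^n,\qquad u=\sqrt{J/N}\,H_0\mathbf 1.$$

The class consists of the system and the model $G=z$, $H=1/H_0$. The prediction error of this model is $S(e-w)$, with $S=H_0^2$ and $w=\sqrt{J/N}\,z\mathbf 1$. By Lemma D.1, it is selected with probability greater than $\delta$.

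Every term in the binomial expansion of $S=\big(1+\frac JN\frac z{1-z}\big)^{2n}$ has nonnegative coefficients. Keeping only the last term gives

$$(Sw)(t)\ge(J/N)^{2n+1/2}\binom{t-2}{2n},\qquad t\ge2.$$

The excess cost of the model is therefore at least $\|Sw\|^2/N\ge J^{4n+1}/(c_nN)$. ∎
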